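# Greedy Algorithms for Classification – A Smoothness Barrier for VC Base Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting leaves its user free to choose the base class, the loss, the amount of regularization and the stopping time. We ask how much smoothness can be exploited when all four are chosen as well as possible. The conditional probability lies in a ball of the Besov space $B^s_{p,q}([0,1]^d)$, with $d\ge3$ and $s>d/p$, and the input distribution is arbitrary. We allow smooth convex losses, and any symmetric class of binary classifiers that has finite VC dimension and contains the decision stumps. We show that some such choice attains the minimax exponent $s/(2s+d)$ if and only if $s\le d$. For $d\le s\le(3d-7)/2$ the best exponent is exactly $1/3$. The lower bound holds, for infinitely many sample sizes, at all $\ell_1$ constraints and all stopping times simultaneously, and it covers AdaBoost. For half-spaces we determine the exponent on every one of these Besov classes.

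## 1. Introduction

Mannor, Meir and Zhang (2003) analyzed the greedy minimization of a convex loss over a scaled convex hull of base hypotheses. They proved that, with the scale chosen from the data, the procedure is nearly minimax on Barron's class. They proposed extending this result to Sobolev and Besov classes, where the minimax excess error for smoothness $s$ and sample size $m$ is of order $m^{-s/(2s+d)}$.

One might expect any particular base class to fail at some level of smoothness, and a richer class to repair the failure. Polynomial threshold functions of high degree, for example, follow smooth decision boundaries very closely and still have finite VC dimension. We show that beyond $s=d$ no such repair is possible, even if the class is designed with knowledge of $s$.

Our results assume $d\ge3$, $s>d/p$, a smooth convex loss, and a symmetric binary VC class containing the stumps. Rates are taken in the worst case over the input distribution, up to factors $m^{o(1)}$. Table 1 expresses each rate as an *effective smoothness*, that is, the smoothness for which it would be the minimax rate.

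| Base class | Range | Effective smoothness |
|---|---|---|
| best possible | $s\le d$ | $s$ |
| best possible | $d\le s\le(3d-7)/2$ | $d$ |
| any | $s>d$ | less than $s$, and at most $\max\{d,\ \frac{d+1}{2d}s+\frac d4+1\}$ |
| half-spaces | all $s$ | $\min\{s,\ \frac{d+1}2,\ \frac{d+1}2(s-\frac{d-1}p)\}$ |

Table 1: Effective smoothness of optimally tuned greedy procedures on $B^s_{p,q}$.

The obstacle is the order in which the algorithm fits the data. For each base class we find a smooth decision boundary that requires a large $\ell_1$ norm. We also find a large set on which noise can be interpolated with a smaller norm. On a distribution containing both, the noise is fitted first. Early iterates miss the boundary and late iterates overfit.

Section 2 gives the setting, the tools and the earlier work. Section 3 turns the mechanism just described into a lower bound, and Section 4 applies it to an arbitrary VC class. Section 5 supplies the matching upper bounds and treats half-spaces. Section 6 lists open questions.

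## 2. Background and Preliminary Results

Let $\Omega=[0,1]^d$, with $d\ge3$ throughout. A distribution $P$ on $\Omega\times\{-1,1\}$ is described by its marginal $\mu$ and by $F(x)=\mathbf E(Y|X=x)$. We write $\mu g=\int g\,d\mu$. Let $L(f)$ be the error probability of the sign of $f$, with ties resolved at random, and let $L^*$ be the Bayes error. Then

$$\mu\big(|F|\,I[fF<0]\big)\le L(f)-L^*\le\mu|f-F|. \tag{1}$$

Fix $1\le p,q\le\infty$ and $s>d/p$. The class $\mathcal P$ consists of all $P$ for which $F$ lies in the unit ball of $B^s_{p,q}(\Omega)$, with no restriction on $\mu$. Its minimax excess error is of order $m^{-r(s)}$, where

$$r(s)=\frac{s}{2s+d}.$$

For the lower bound see Yang (1999). The upper bound is attained by least squares over a net in the uniform norm. Our results do not depend on $q$ or on the radius of the ball, so they also apply to Sobolev and Hölder classes. The letters $c,C$ denote positive constants that may change from line to line.

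### 2.1 Greedy Procedures and Their Exponents

**Assumption 1** *The base class $\mathcal H$ consists of measurable $\{-1,1\}$-valued functions, is closed under negation, and has finite VC dimension. It contains the stumps $2I[x_i\le u]-1$, $u\in\mathbb R$, and hence the constants.*

**Assumption 2** *The loss $\phi\ge0$ is convex and twice continuously differentiable, $\phi'(0)<0<\phi''(0)$, and $\phi''(u+v)\le C(1+\phi(u))$ whenever $|v|\le1$.*

The exponential, logistic and squared losses all qualify. Let $\hat A(f)=m^{-1}\sum_i\phi(Y_if(X_i))$ be the empirical loss on an i.i.d. sample, and let $\mathrm{CO}(\mathcal H)$ be the convex hull of $\mathcal H$. Starting from $f_0=0$, the algorithm of Mannor et al. (2003) minimizes $\hat A$ at step $t$ over the updates

$$f_t=(1-\alpha)f_{t-1}+\alpha\beta'h,\qquad h\in\mathcal H,\quad 0\le\alpha\le1,\quad 0\le\beta'\le\beta .$$

We use $\beta=\infty$ to denote unregularized boosting, whose updates are $f_{t-1}+\beta'h$ with $\beta'\ge0$. For the exponential loss this is AdaBoost with an exact weak learner.

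Let $\mathcal F_m$ contain every iterate $f_t$, for all $t\ge1$, all $\beta\in(0,\infty]$ and all ways of breaking ties. We also include every minimizer of $\hat A$ over $\beta\mathrm{CO}(\mathcal H)$, $\beta<\infty$.

**Definition 1** *A* greedy procedure *over $\mathcal H$ fixes a loss satisfying Assumption 2 and returns some $\hat f\in\mathcal F_m$. The selection may use the sample and $m$ independent validation examples. The* exponent *$r_{\mathcal H}$ is the supremum of the numbers $r$ for which some greedy procedure satisfies $\sup_{P\in\mathcal P}\mathbf E[L(\hat f)-L^*]=O(m^{-r})$.*

The minimax bound gives $r_{\mathcal H}\le r(s)$. We denote by $\|g\|_{\mathcal H}$ the least $B$ such that, on each finite subset of its domain, $g$ agrees with a member of $B\,\mathrm{CO}(\mathcal H)$.

### 2.2 Technical Tools

**Lemma 2** (Ball and Pajor, 1990; Carl, 1997) *If a subset of the unit ball of a Hilbert space has covering numbers at most $C\delta^{-V}$ for $0<\delta\le1$, then its closed convex hull has entropy at most $C'\delta^{-2V/(V+2)}$, where $C'$ depends only on $C$ and $V$.*

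By Haussler's packing lemma, a VC class satisfies this hypothesis in $L_2(\nu)$ uniformly in $\nu$. For half-spaces one may take $V=2d$ (Matoušek, 1999, Chapter 5).

**Lemma 3** (Spielman and Srivastava, 2012) *Suppose that $w_1,\dots,w_J\in\mathbb R^j$ satisfy $J^{-1}\sum_iw_iw_i^\top=I$. Then some $\lfloor j/4\rfloor$ of them have a Gram matrix whose eigenvalues are all at least $j/4$.*

**Lemma 4** (Banaszczyk, 1998) *Let $v_1,\dots,v_J$ and $w_1,\dots,w_k$ be Euclidean vectors of length at most one. There are signs $\sigma_j$ such that $\max_i|\langle v_i,\sum_j\sigma_jw_j\rangle|\le C\sqrt{\log2J}$, with $C$ absolute.*

We use two standard facts about Besov spaces (see Giné and Nickl, 2016, Chapter 4). First, fix a smooth compactly supported $\Psi$ and let $M\ge1$. A sum $g$ of $k$ disjointly supported translates of $\pm\Psi(Mx)$ satisfies

$$\|g\|_{B^s_{p,q}}\le CM^s(kM^{-d})^{1/p}. \tag{2}$$

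Second, every $F$ in the unit ball has a uniformly convergent expansion in compactly supported wavelets of any prescribed finite regularity. Level $j\ge0$ contains $O(2^{jd})$ wavelets with bounded overlap. If they are normalized in the uniform norm, their coefficient vector has $\ell_p$ norm at most $C2^{-j(s-d/p)}$.

### 2.3 Related Results

Upper bounds for regularized or early-stopped boosting were given by Mannor et al. (2003), Blanchard et al. (2003), Zhang and Yu (2005) and Barron et al. (2008). Bühlmann and Yu (2003) showed that boosting a linear smoother adapts to arbitrarily high smoothness. Our main theorem rules out the analogous statement for the base classifiers considered here.

Yang and Zhou (2023) obtained nearly minimax regression rates for shallow networks on Hölder classes of limited smoothness. Mao et al. (2024) proved that $W_2^{(d+1)/2}$ embeds in the variation space of half-spaces, and we use their argument in Lemma 12. For mixtures of orthants or trees of bounded variation, the entropy and the rate $m^{-1/3}$ are known up to logarithms (Gao, 2013; Fang et al., 2021; Ki and Guntuboyina, 2026). Our upper bounds combine such estimates with wavelet thresholding. The main contribution lies in the lower bounds.

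Lower bounds for the Lasso at every tuning (Zhang et al., 2017) and for matching pursuit (Klusowski and Siegel, 2023) rely on specially built designs or dictionaries. The idea that one penalty level cannot suit all parts of a design appears in the first of these papers. Here the dictionary is the learner's choice, and the target must be smooth.

Alon et al. (2023) related the expressive power of boosted VC classes to discrepancy; see also da Cunha et al. (2026). Section 4.1 adapts the use of ellipsoids, restricted invertibility and vector balancing from Nikolov et al. (2013) and Matoušek et al. (2020). Section 4.2 uses the Fourier method of Beck and Chen (1987). The principle that simple geometric concepts can have large factorization norm appears in Hatami et al. (2020).

## 3. Overfitting Before Fitting – a General Lower Bound

We first describe the configuration that defeats the algorithm.

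**Definition 5** *A* trap *consists of a set $E$ of $n$ points and two measures $\mu_+,\mu_-$, each uniform on a multiset of $N$ points. Their supports $D_+,D_-$ are disjoint from each other and from $E$. With $D=D_+\cup D_-$, we require the following.*

*(a) Some $h_0\in\mathcal H$ equals $1$ on $D$ and $-1$ on $E$.*

*(b) $|\mu_+h-\mu_-h|\le1/W$ for all $h\in\mathcal H$.*

*(c) There is a subspace $Z\subseteq\mathbb R^E$ of codimension $\kappa\le2N$ such that every $z\in Z$, extended by zero to $D$, satisfies $\|z\|_{\mathcal H}\le U\|z\|_2/\sqrt n$.*

Thus $W$ is a lower bound on the cost of separating $D_+$ from $D_-$, and $U$ is an upper bound on the cost of fitting noise on $E$.

**Theorem 6** *Let Assumptions 1 and 2 hold. There are $K,c>0$, depending only on $\phi$, with the following property. Given a trap, put $\varepsilon=\sqrt{n/m}$ and suppose that $\Lambda$ satisfies*

$$\Lambda\ge K,\qquad N\le n/K,\qquad U\le\Lambda W/K,\qquad W\ge\Lambda^K,\qquad\Lambda^{10}\varepsilon^2(\kappa+\log n)\le1. \tag{3}$$

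*Put $a=\Lambda\varepsilon$ and $\delta=\Lambda^{-3}$, and let $\mu_E$ be uniform on $E$. Let $P$ have marginal $\mu=\frac12\mu_E+(\frac12-\delta)\mu_++\delta\mu_-$, with $F=\varepsilon$ on $E$ and $|F\mp a|\le\varepsilon/\Lambda$ on $D_\pm$. Then, with probability at least $1/2$,*

$$L(f)-L^*\ge c\,\varepsilon\Lambda^{-5}\qquad\text{for all }f\in\mathcal F_m .$$

**Proof** Constants in this proof depend only on $\phi$. We write $o(1)$ for a quantity that tends to zero as $K\to\infty$, uniformly in all other parameters. All functions are restricted to $E\cup D$.

*The sample.* Let $\hat\mu$ be the empirical marginal, let $\bar y_x$ be the mean label at $x$, and put $\zeta_x=\bar y_x-F(x)$. There are at most $3n$ atoms, each with expected count at least $m\delta/n\ge\Lambda^7\log n$. By Chernoff's bound, $|\hat\mu/\mu-1|\le1/\Lambda$ at all atoms with probability $1-o(1)$.

Condition on such inputs. The $\zeta_x$ are independent and centered, with variances at most $1/(m\hat\mu(x))$. On $E$ the variances are $(2+o(1))\varepsilon^2$. Write $\zeta|_E=z+z'$ with $z\in Z$ and $z'\perp Z$. Markov's inequality gives, with probability at least $3/4$,

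$$\sum_{x\in D}\hat\mu(x)\zeta_x^2\le C\varepsilon^2/K,\qquad\|\zeta|_E\|_2^2\le Cn\varepsilon^2,\qquad\|z'\|_2^2\le C\kappa\varepsilon^2. \tag{4}$$

By Berry–Esseen, each $x\in E$ has $\bar y_x\le-\varepsilon$ with probability at least $0.07$. Hoeffding's inequality therefore gives, with probability $1-o(1)$,

$$\max_x|\bar y_x|=o(1),\qquad\#\{x\in E:\bar y_x\le-\varepsilon\}\ge n/20. \tag{5}$$

We fix a sample with these properties. The rest of the proof is deterministic.

*Two comparison functions.* Put $G_y(u)=\frac{1+y}2\phi(u)+\frac{1-y}2\phi(-u)$. On a fixed interval $[-u_0,u_0]$ we have $c\le G_y''\le C$. For small $y$, the minimizer $v(y)$ of $G_y$ is continuously differentiable, with $v(0)=0$ and $v'(0)=-\phi'(0)/\phi''(0)>0$.

Let $R(f)=\hat A(f)-\hat A(v(\bar y))$ and $\psi(u)=\min(u^2,|u|)$. By convexity,

$$R(f)\ge c\,\mu\psi(f-v(\bar y)),\qquad\text{and}\qquad R(f)\le C\mu(f-v(\bar y))^2\ \text{ if }|f|\le u_0. \tag{6}$$

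In particular $R(0)\le Ca^2$. Every $f\in\mathcal F_m$ has $R(f)\le R(0)$, and therefore

$$\mu\psi(f)\le Ca^2. \tag{7}$$

Define

$$g_0=v(a)I_D,\qquad g_1=g_0+v'(0)(\varepsilon+z)I_E .$$

By (a), (c) and (4), their norms are at most $B_0=C_1a$ and $B_1=C_1(a+U\varepsilon)$ respectively, for some $C_1\ge1$. By (3), $B_1=o(aW)$. Both functions are uniformly $o(1)$, because $\varepsilon+z=\bar y-z'$ on $E$.

We apply the upper bound in (6). For both functions, $D$ contributes at most $C(\varepsilon^2/K+\delta a^2)=o(\varepsilon^2)$. The set $E$ contributes $O(\varepsilon^2)$ for $g_0$, and at most $C\kappa\varepsilon^2/n+o(\varepsilon^2)$ for $g_1$. Hence

$$R(g_0)\le C_2\varepsilon^2,\qquad R(g_1)=o(\varepsilon^2).$$

*Small training loss forces errors on $E$.* If $f\ge0$ at half of the points counted in (5), then (6) gives $R(f)\ge c_0\varepsilon^2$ for a constant $c_0$. Thus $R(f)<c_0\varepsilon^2$ implies $L(f)-L^*\ge\varepsilon/80$. From now on let $f\in\mathcal F_m$ satisfy $R(f)\ge c_0\varepsilon^2$.

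*Large training loss forces a small norm.* We claim that

$$\|f\|_{\mathcal H}=o(aW). \tag{8}$$

This is clear if $\beta\le B_1$. If $\beta>B_1$, then $f$ is not an exact minimizer, since $R(g_1)<R(f)$. So $f=f_t$ for some $t$. We track the norm against the loss, in the spirit of DeVore and Temlyakov (1996).

Write $f_i=(1-\alpha_i)f_{i-1}+\beta_ih_i$, with $\beta_i\ge0$, and with $\alpha_i=0$ when $\beta=\infty$. Define $\ell_0=0$ and $\ell_i=(1-\alpha_i)\ell_{i-1}+\beta_i$, so that $|f_i|\le\|f_i\|_{\mathcal H}\le\ell_i$. Put $R_i=R(f_i)$ and $\Delta_i=R_{i-1}-R_i\ge0$.

Since $|h_i|=1$, we have $|f_i-f_{i-1}|\ge\ell_i-\ell_{i-1}$ at every point. Moreover, $f_i$ minimizes $\hat A$ on the segment from $f_{i-1}$ to $f_i$. By (7), both functions lie in $[-u_0,u_0]$ on a set of empirical mass at least $1/2$. Strong convexity on this set, and convexity elsewhere, give

$$\ell_i-\ell_{i-1}\le C\sqrt{\Delta_i}. \tag{9}$$

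Now let $j\in\{0,1\}$ satisfy $R_{i-1}\ge2R(g_j)$, and put $S=\ell_{i-1}+B_j$. For $\alpha\in[0,1]$ there is a random feasible update with mean $w=(1-\alpha)f_{i-1}+\alpha g_j$ that lies within $2\alpha S$ of $w$ at every point:

- for finite $\beta$, take $(1-\alpha)f_{i-1}+\alpha B_jh$ with $\mathbf Eh=g_j/B_j$;
- for $\beta=\infty$, take $f_{i-1}+\alpha Sh$ with $\mathbf Eh=(g_j-f_{i-1})/S$.

Convexity gives $\hat A(w)\le\hat A(f_{i-1})-\alpha R_{i-1}/2\le\phi(0)$. If $2\alpha S\le1$, Taylor's formula at $w$ and Assumption 2 yield

$$\Delta_i\ge\alpha R_{i-1}/2-C\alpha^2S^2 .$$

We may take $\alpha=cR_{i-1}/S^2$, since $R_{i-1}\le Ca^2$ and $S\ge a$. This gives $\Delta_i\ge cR_{i-1}^2/S^2$. Together with (9),

$$\frac{\ell_i+B_j}{\ell_{i-1}+B_j}\le1+C_3\frac{\Delta_i}{R_{i-1}}\le\Big(\frac{R_{i-1}}{R_i}\Big)^{C_3}.$$

Use $j=0$ while $R_{i-1}\ge2C_2\varepsilon^2$, and $j=1$ afterwards. Because $R_t\ge c_0\varepsilon^2$, the product of the right-hand sides is at most $C\Lambda^{2C_3}$ in the first phase and at most $C$ in the second. Hence $\ell_t\le C(a\Lambda^{2C_3}+B_1)=o(aW)$, which proves (8).

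*A small norm forces errors on $D_-$.* Let $\bar a=\min(a,\beta)$. From (b), (7), (8) and $\|f\|_{\mathcal H}\le\beta$ we obtain

$$|\mu_+f-\mu_-f|=o(\bar a),\qquad\mu\psi(f)\le C\bar a^2. \tag{10}$$

By (4), (5) and the bound on $\hat\mu/\mu$, we can write

$$\hat\mu(x)\bar y_x=\tfrac a2\mu_+(x)+\mu(x)e(x),\qquad\mu e^2\le C\varepsilon^2,\qquad\|e\|_\infty=o(1).$$

The constant $c\bar a$ is a feasible first step. For small $c$, comparison with it gives $\hat A(f)\le\phi(0)-c'a\bar a$. On the other hand, $\hat A(f)\ge\phi(0)+\phi'(0)\hat\mu(\bar yf)$. Thus $\hat\mu(\bar yf)\ge ca\bar a$. Splitting according to whether $|f|\le1$, we find

$$|\mu(ef)|\le(\mu e^2)^{1/2}(\mu\psi(f))^{1/2}+\|e\|_\infty\,\mu\psi(f)=o(a\bar a).$$

It follows that $\mu_+f\ge c\bar a$, and then $\mu_-f\ge c\bar a$ by (10).

Let $\pi=\mu_-\{f>0\}$. The same splitting gives $c\bar a\le C\bar a\sqrt{\pi/\delta}+C\bar a^2/\delta$. Since $\bar a/\delta\le1/\Lambda$, we conclude that $\pi\ge c\delta$. By (1), the excess error is at least $\delta\pi a/2\ge c\varepsilon\Lambda^{-5}$. ■

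## 4. Rates of Convergence – the Case of an Arbitrary VC Class

Fix a class $\mathcal H$ satisfying Assumption 1. We will control both costs in Definition 5 by a single number. Constants may now depend on $\mathcal H$, on $d,s,p,q$, and on the fixed exponents introduced below.

### 4.1 A Spectral Exponent

Let $\nu$ be uniform on a finite multiset in $\Omega$, and let $\pi$ be a finitely supported distribution on $\mathcal H$. Denote by $\lambda_1^2\ge\lambda_2^2\ge\cdots$ the eigenvalues, padded with zeros, of the operator

$$\Sigma_\pi g=\sum_h\pi_h\langle h,g\rangle_\nu\,h$$

on $L_2(\nu)$. Let $\lambda_j(\mathcal H)$ be the supremum of $\lambda_j$ over $\nu$ and $\pi$, and define

$$b_0=1+\limsup_{j\to\infty}\frac{\log\lambda_j(\mathcal H)}{\log j}.$$

We have $0\le b_0<1/2$. For the first inequality, take $j$ points with distinct first coordinates and $j$ successive stumps. Each row and column of the inverse of their matrix has two nonzero entries, equal to $\pm1/2$. Hence $\lambda_j(\mathcal H)\ge1/j$. For the second, projection onto the span of a $j$-element cover of $\mathcal H$ gives $j\lambda_{2j}^2\le\sum_{i>j}\lambda_i^2\le Cj^{-2/V}$.

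A large value of $b_0$ makes noise cheap to fit.

**Lemma 7** *Let $\gamma>0$. For infinitely many $n$ there is an $n$-point set $E$, contained in $\{x_1\le1/2\}$ or in its complement, and a linear map $T$ from $\mathbb R^E$ to the span of $\mathcal H$, such that*

$$(Tz)|_E=z,\qquad\|Tz\|_{\mathcal H}\le Cn^{1-b_0+\gamma}\|z\|_2/\sqrt n .$$

**Proof** For infinitely many $j$ there are $\nu,\pi$ with $\lambda_j\ge j^{b_0-1-\gamma}$. Extend the first $j$ orthonormal eigenfunctions to $\Omega$ by $e_i=\lambda_i^{-2}\sum_h\pi_h\langle h,e_i\rangle_\nu h$. For $u\in\mathbb R^j$, Cauchy–Schwarz gives

$$\Big\|\sum_iu_ie_i\Big\|_{\mathcal H}\le\Big(\sum_h\pi_h\Big\langle h,\sum_iu_i\lambda_i^{-2}e_i\Big\rangle_\nu^2\Big)^{1/2}\le\frac{\|u\|_2}{\lambda_j}.$$

Apply Lemma 3 to the vectors $(e_i(x))_{i\le j}$. Let $E$ consist of the selected points in whichever half of $\Omega$ contains more of them, so that $cj\le n\le j/4$. The equations $\sum_iu_ie_i=z$ on $E$ have a minimum-norm solution that is linear in $z$ and satisfies $\|u\|_2^2\le4\|z\|_2^2/j$. This defines $T$. ■

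A small value of $b_0$ gives an economical approximate factorization. For the rest of this section fix $b\in(b_0,1/2)$, so that $\lambda_i(\mathcal H)\le Ci^{b-1}$ for all $i$.

**Lemma 8** *Let $\nu$ be uniform on a finite multiset and let $k\ge1$. On the support of $\nu$ one can write $h(x)=\langle v_h,w(x)\rangle+e_h(x)$ for all $h\in\mathcal H$, where*

$$\|v_h\|\le1,\qquad\nu\|w\|^2\le Ck^{2b},\qquad\nu e_h^2\le Ck^{2b-1}.$$

*If $k$ is at least the size of the support, then $e_h=0$.*

**Proof** Identify hypotheses that agree on the support. Choose $\pi$ to maximize the trace of $\Gamma=(\Sigma_\pi+k^{2b-2}I)^{1/2}$. Differentiating in the direction of the point mass at $h$ gives

$$\langle h,\Gamma^{-1}h\rangle_\nu\le\operatorname{tr}(\Gamma^{-1}\Sigma_\pi)\le\sum_{i\le k}\lambda_i+k^{1-b}\sum_{i>k}\lambda_i^2\le Ck^b=:S .$$

Let $\Gamma_i$ be the decreasing eigenvalues of $\Gamma$, with eigenfunctions $e_i$. Using the indices $i\le k$, set

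$$v_h=\big(\langle h,e_i\rangle_\nu/\sqrt{S\Gamma_i}\big)_i,\qquad w(x)=\big(\sqrt{S\Gamma_i}\,e_i(x)\big)_i .$$

Then $\|v_h\|\le1$ and $\nu\|w\|^2=S\sum_{i\le k}\Gamma_i\le Ck^{2b}$. The remainder is the projection of $h$ onto the other eigenfunctions, if there are any. Its squared norm is at most $S\Gamma_{k+1}\le Ck^{2b-1}$. ■

The usual halving argument (Matoušek, 1999) now lets us reduce the support of a measure.

**Lemma 9** *For every finitely supported probability measure $\nu$ and every $N\ge2$, there is a measure $\nu'$, uniform on a multiset of $N$ points in the support of $\nu$, such that $\sup_h|\nu h-\nu'h|\le CN^{b-1}\sqrt{\log N}$.*

**Proof** Apply Lemma 8 with $k=J$ to a multiset of size $J$. At least half of its points have $\|w(x)\|\le CJ^b$. By Sauer's lemma and Lemma 4, these points have signs $\sigma_x$ with $\sup_h|\sum_x\sigma_xh(x)|\le CJ^b\sqrt{\log2J}$. Repeat on the remaining points. Summing a geometric series gives the same bound for the whole multiset.

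For even $J$, we can equalize the two sign classes at the cost of doubling this bound, since $1\in\mathcal H$. Keeping one class changes the mean of each $h$ by at most $CJ^{b-1}\sqrt{\log2J}$. Finally, approximate $\nu$ arbitrarily well by a multiset of size $2^lN$, and halve it $l$ times. ■

### 4.2 Smooth Boundaries That Are Hard for the Base Class

The boundary will consist of $k$ small spheres, with centers and orientations chosen against $\mathcal H$. Put

$$\theta=\min\big\{1,\ \max\{0,\ \tfrac{d-1}2-db\}\big\}. \tag{11}$$

Fix a smooth function $\Psi_0$, supported in $\{|x|\le0.4\}$, that equals $|x|-1/4$ for $0.15\le|x|\le0.35$.

**Lemma 10** *Let $Q\subset\Omega$ be a cube of side $1/4$. Let $0<\omega\le1/20$, and let $k\ge1$ and $M\ge\max(k,2\sqrt d/\omega)$ be integers. There are finitely supported probability measures $\nu_\pm$ on $Q$, and a function $\Phi$ supported in $Q$, such that*

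$$\|\Phi\|_{B^s_{p,q}}\le Ck^{s/d},\qquad|\Phi\mp\omega|\le\sqrt d/M\ \text{ on the support of }\nu_\pm,$$

$$\sup_{h\in\mathcal H}|\nu_+h-\nu_-h|\le C\,\frac{k^b\omega+\omega^\theta}{k}\,\log^2M .$$

**Proof** Place $k$ disjoint cubical cells of side $ck^{-1/d}$ in $Q$. Divide each into $M^d$ equal subcubes, and call their centers its grid.

*One cell.* Use coordinates in which the cell is $[0,1]^d$. Let $u$ be the normalized surface measure on the sphere of radius $1/4+\omega$ about the origin, minus that on the sphere of radius $1/4-\omega$. Let $z$ be uniform on $[0.45,0.55]^d$. Obtain $u_z$ by translating $u$ to $z$ and moving each point to the center of its subcube.

For a function $g$ on the grid, let $\tilde g$ be its piecewise constant extension, equal to zero outside the cell. Then $u_z(g)=(\tilde g*u)(z)$. The Fourier transform of a spherical measure and its gradient are both $O((1+|\xi|)^{-(d-1)/2})$, so

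$$|\hat u(\xi)|\le C\min(1,\omega|\xi|)\,(1+|\xi|)^{-(d-1)/2}. \tag{12}$$

Because $d\ge3$, this is at most $C\omega$. Plancherel's theorem gives, for scalar or vector-valued $g$,

$$\mathbf E\|u_z(g)\|^2\le C\omega^2\|\tilde g\|_{L_2}^2. \tag{13}$$

We also claim that

$$\big(\mathbf E\max_hu_z(h)^2\big)^{1/2}\le C\omega^\theta\log M. \tag{14}$$

For $\theta=0$ this follows from $|u_z(h)|\le2$. For $\theta>0$, write $u=\sum_Ju^J$ over $J=1,2,4,\dots$, where $u^J$ contains the frequencies $J/2<|\xi|\le J$, and $u^1$ contains all $|\xi|\le1$. Put $\chi_J=\sup|\widehat{u^J}|$, so that $\|u^J\|_{L_2}\le C\chi_JJ^{d/2}$.

Apply Lemma 8 to the grid of the cell, with parameter $J^d$. By Cauchy–Schwarz,

$$\max_h|(\tilde h*u^J)(z)|\le\|(\tilde w*u^J)(z)\|+CJ^{db-d/2}\|u^J\|_{L_2}.$$

The root mean square of the right-hand side is at most $C\chi_JJ^{db}$. By (11) and (12), this is at most $C\min(1,\omega J)J^{-\theta}$. Summation over $J$ proves (14).

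*Choosing the centers.* Now apply Lemma 8 to the union of all the grids, with parameter $k$. Retain the cells on which the mean of $\|w\|^2$ is at most twice its overall mean. At least $k/2$ cells are retained.

Let $\tau=C(k^b\omega+\omega^\theta\log M)$, and let $u_j$ be the random measure in retained cell $j$. If $C$ is large enough, (13) and (14) show that the event

$$\|u_j(w)\|\le\tau,\qquad\max_h|u_j(h)|\le\tau$$

has probability at least $1/2$. Draw the centers $z_j$ independently, each conditioned on this event. Then $|u_j(e_h)|\le2\tau$ for all $h$. Conditioning at most doubles second moments, so (13) gives

$$\sum_j\mathbf Eu_j(e_h)^2\le C\omega^2k\cdot k^{2b-1}\le C\tau^2 .$$

Using $e^x\le1+2x$ on $[0,1]$, we obtain $\mathbf E\exp\big(\sum_ju_j(e_h)^2/(4\tau^2)\big)\le C$. By Sauer's lemma, $\mathcal H$ has at most $M^C$ restrictions to the grids. A union bound therefore provides centers for which

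$$\max_h\sum_ju_j(e_h)^2\le C\tau^2\log M .$$

*Choosing the orientations.* With $\mathbf 1_j$ denoting the $j$th coordinate vector,

$$u_j(h)=\Big\langle\big(v_h,\ (u_i(e_h)/\tau)_i\big),\ \big(u_j(w),\ \tau\mathbf 1_j\big)\Big\rangle .$$

The first vector has length at most $C\sqrt{\log M}$, and the second at most $\sqrt2\tau$. Lemma 4 gives signs such that $\max_h|\sum_j\sigma_ju_j(h)|\le C\tau\log M$.

Let $\nu_+$ and $\nu_-$ be the averages, over the retained cells, of the positive and negative parts of $\sigma_ju_j$. Let $\Phi$ equal $\sigma_j\Psi_0(x-z_j)$ in the coordinates of retained cell $j$, and zero elsewhere. The Besov bound follows from (2). Rounding moves a point by at most $\sqrt d/(2M)$ in these coordinates, which gives the bound on $\Phi\mp\omega$. ■

### 4.3 Classification Error Bounds

For $s>d$ and $0\le\vartheta\le d/s$, define

$$y_\vartheta=\frac{d+1+2\vartheta}{2d},\qquad S(\vartheta)=s-\frac{(1-y_\vartheta)(s-dy_\vartheta)}{1-\vartheta y_\vartheta},\qquad s^*=\max\Big\{d,\ \max_{0\le\vartheta\le d/s}S(\vartheta)\Big\}.$$

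Since $d\ge3$ and $\vartheta<1$, we have $y_\vartheta<1$, and so $S(\vartheta)<s$. Rearranging gives

$$S(\vartheta)=y_\vartheta s+y_\vartheta(1-y_\vartheta)\frac{d-\vartheta s}{1-\vartheta y_\vartheta},$$

and the last fraction is at most $d$. Consequently

$$s^*<s,\qquad s^*\le\max\Big\{d,\ \frac{d+1}{2d}s+\frac d4+1\Big\}. \tag{15}$$

We can now state the main result. Note that $s^*$ depends neither on the base class nor on its VC dimension.

**Theorem 11** *Let $d\ge3$ and $s>d$, and let Assumptions 1 and 2 hold. For every $\gamma>0$ there are infinitely many $m$, and for each of them a distribution $P\in\mathcal P$, such that with probability at least $1/2$,*

$$\inf_{f\in\mathcal F_m}L(f)-L^*\ge m^{-r(s^*)-\gamma}.$$

*In particular, $r_{\mathcal H}\le r(s^*)<r(s)$.*

**Proof** Take $\gamma$ small, and put $b=b_0+\gamma<1/2$ and $y=1-b$. Let $\theta$ be given by (11). Take $E$ and $T$ from Lemma 7, with $n$ large. Choose $Q$ in the other half of $\Omega$, at distance $1/4$ from the plane $x_1=1/2$. Fix a smooth $\chi$ that equals one on the half containing $E$ and zero on $Q$.

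*The scale of the boundary.* We choose $k$ and $\omega$ so that

$$(k^b\omega+\omega^\theta)/k\le Cn^{-y},\qquad k^{s/d}/\omega\le Cn^{s^*/d}. \tag{16}$$

Observe that $y=(d+1+2\theta)/(2d)$ whenever $0<\theta<1$.

If $\theta\ge d/s$, take $k=1$ and $\omega=n^{-y/\theta}$. We need $dy/\theta\le s^*$. For $\theta=1$ this follows from $y\le1$. For $\theta<1$ we have $dy/\theta=1+(d+1)/(2\theta)\le S(d/s)$.

If $\theta<d/s$, take

$$k=\big\lceil n^{y(1-\theta)/(1-\theta y)}\big\rceil,\qquad\omega=n^{-y(1-y)/(1-\theta y)} .$$

Both $k^{b-1}\omega$ and $\omega^\theta/k$ are then at most $n^{-y}$. Also $k^{s/d}/\omega\le Cn^{\bar s/d}$, where

$$\bar s=y\,\frac{(1-\theta)s+(1-y)d}{1-\theta y}.$$

For $\theta>0$ this equals $S(\theta)$. For $\theta=0$ it is increasing in $y\le1$, and $y\le y_0$, so it is at most $S(0)$. This proves (16).

*The trap.* With $K$ from Theorem 6, set

$$W=n^{y-\gamma},\qquad\Lambda=n^{4\gamma},\qquad N=\lfloor n/K\rfloor,\qquad m=\big\lceil n^{1+2s^*/d+10\gamma}\big\rceil .$$

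Apply Lemma 10 with $M=k+\lceil2\sqrt d\Lambda^2/\omega\rceil$, which is polynomial in $n$. Use Lemma 9 to replace $\nu_\pm$ by measures $\mu_\pm$ on multisets of size $N$. By (16),

$$\sup_h|\mu_+h-\mu_-h|\le Cn^{-y}\log^2n\le1/W .$$

The subspace $Z=\{z:(Tz)|_D=0\}$ has codimension at most $2N$, and it satisfies (c) with $U=Cn^{y+2\gamma}$. A stump gives (a). We therefore have a trap. Since $\varepsilon\le n^{-s^*/d-5\gamma}\le1/n$, the conditions (3) hold when $\gamma$ is small and $n$ is large.

*The distribution.* Take $F=\varepsilon\chi+a\Phi/\omega$, where $a=\Lambda\varepsilon$. By the choice of $M$, its values on $E$ and $D_\pm$ are those required in Theorem 6. By (16), its Besov norm and its uniform norm are $O(n^{-\gamma})$, so the resulting $P$ belongs to $\mathcal P$. Theorem 6 bounds the excess error from below by

$$cn^{-s^*/d-25\gamma}\ge cm^{-r(s^*)-25\gamma}.$$

As $\gamma$ can be arbitrarily small, the theorem follows. ■

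## 5. Matching Rates for Orthants and Half-Spaces

Let $\mathcal O$ consist of the functions $\pm(2I[x_1\le u_1,\dots,x_d\le u_d]-1)$, which are decision trees of depth at most $d$. Let $\mathcal L$ consist of the functions $\pm(2I[w^\top x\le u]-1)$. Both classes satisfy Assumption 1. Define

$$\tilde s=\min\Big\{s,\ \frac{d+1}2,\ \frac{d+1}2\Big(s-\frac{d-1}p\Big)\Big\}.$$

The next two results use standard methods, and we prove them in the appendix.

**Lemma 12** *Fix a sufficiently smooth, compactly supported $\Psi$, and let $M\ge1$. A finite sum $g(x)=\sum_{i\in\mathbb Z^d}z_i\Psi(Mx-i)$ satisfies, on $\Omega$,*

$$\|g\|_{\mathcal O}\le C\|z\|_1,\qquad\|g\|_{\mathcal L}\le C\min\big(\|z\|_1,\ \sqrt M\|z\|_2\big).$$

**Theorem 13** *Let $s>d/p$. Run the greedy algorithm with the squared loss for $m^3$ steps, for each power of two $\beta\in[1,m]$. Return the classifier with the least validation error. Uniformly over $\mathcal P$, the expected excess error is at most $m^{-r(\min(s,d))+o(1)}$ for $\mathcal O$, and at most $m^{-r(\tilde s)+o(1)}$ for $\mathcal L$.*

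This procedure does not use $s$, $p$ or $q$. Combining it with Theorem 11 and (15) locates the barrier exactly.

**Corollary 14** *Let $d\ge3$ and $s>d/p$. A class satisfying Assumption 1 with $r_{\mathcal H}=r(s)$ exists if and only if $s\le d$. If $d\le s\le(3d-7)/2$, the largest value of $r_{\mathcal H}$ among these classes is $1/3$. In both ranges, $\mathcal O$ attains the best exponent.*

**Proof** The first claim is immediate. For $d<s\le(3d-7)/2$, inequality (15) gives $s^*=d$, and $r(d)=1/3$. ■

For half-spaces, explicit traps determine the exponent at every smoothness.

**Theorem 15** *Let $d\ge3$ and $s>d/p$. Then $r_{\mathcal L}=r(\tilde s)$. Thus half-spaces attain the minimax exponent if and only if $(d+1)/p\le s\le(d+1)/2$.*

**Proof** By Theorem 13 and the minimax bound, it remains to prove a lower bound on the error when $\tilde s<s$. In this case $\rho=2\tilde s/(d+1)$ equals either $s-(d-1)/p$ or $1$.

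For large $m$, take $\Lambda=K$ and $n=\lfloor c_1m^{d/(2\tilde s+d)}\rfloor$. Let $E$ consist of $n$ points of a grid in $[0,1/4]^d$ with spacing of order $n^{-1/d}$. Let $Q=[3/4,1]^d$, and choose $\chi$ as before. Interpolating by disjoint bumps and using Lemma 12, we obtain (c) for any $D\subset Q$, with $\kappa=0$ and $U=Cn^{(d+1)/(2d)}$. Put $W=U$. By choosing $c_1$ small, we can make $aW^\rho$ smaller than any prescribed constant.

If $\rho=s-(d-1)/p$, take $N=\lceil2W\rceil$. Place $2N$ equally spaced points on a fixed segment inside $Q$, assigning them alternately to $D_+$ and $D_-$. A half-space splits at most one of the $N$ consecutive pairs, which gives (b). Let $F$ be $\varepsilon\chi$ plus disjoint bumps of height $\pm a$ and width of order $1/N$ at these points. By (2), its Besov norm is at most $CaW^\rho$.

If $\rho=1$, take $N=\lfloor n/K\rfloor$ and $\omega=c/W$. Use coordinates in which $Q$ is a unit cube centered at the origin. Draw independent uniform unit vectors $e_1,\dots,e_N$ in a fixed three-dimensional subspace, and put $D_\pm=\{(1/4\pm\omega)e_i\}$. A half-space splits the $i$th pair only if $e_i$ lies in a certain slab of width $O(\omega)$. This has probability $O(\omega)$, because each coordinate of a uniform point on the two-dimensional sphere is uniform.

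By the relative VC inequality, some choice of the $e_i$ gives every such slab empirical frequency at most $C(\omega+N^{-1}\log N)\le1/(2W)$. This proves (b). The function $F=\varepsilon\chi+a\Psi_0/\omega$ has Besov norm at most $CaW$.

In both cases $P\in\mathcal P$ and (3) holds. By Theorem 6, with probability at least $1/2$ every member of $\mathcal F_m$ has excess error at least $cm^{-r(\tilde s)}$. ■

## 6. Discussion

We have determined, at the level of exponents and for $d\ge3$, how far the extension proposed by Mannor et al. (2003) can go with binary VC base classes containing the stumps. Trees of depth $d$ adapt to every Besov class with $d/p<s\le d$, and no base class of this kind is minimax for any larger $s$. The restriction to binary hypotheses matters. If the Besov ball itself is used as a real-valued base class, their Corollary 16 already gives the minimax rate for $s>d$.

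Three questions remain. First, for large $s$ we have only shown that the best exponent lies between $1/3$ and $r(s^*)$. We do not know whether any class satisfying Assumption 1 exceeds $1/3$.

Second, the hard distributions have finite support and depend on $m$. They rule out guarantees that are uniform over the input distribution, such as those of Mannor et al. (2003), but they leave open the best rate for uniformly distributed inputs.

Third, estimate (13) requires $d\ge3$, and Theorem 6 requires a smooth loss and stagewise updates. We have not treated dimensions one and two, the hinge loss, or algorithms that refit all coefficients at each step.

## Appendix A

### Proof of Lemma 12

The identity

$$\Psi(x)=(-1)^d\int I[x\le u]\,\partial_1\cdots\partial_d\Psi(u)\,du$$

represents $\Psi$ as a mixture of orthants. The total weight is unchanged by translation and dilation, which proves the first bound.

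For half-spaces, Fourier inversion in polar coordinates gives $g(x)=\int_{|e|=1}g_e(e^\top x)\,de$, where $\hat g_e(\tau)=c|\tau|^{d-1}\hat g(\tau e)$. Hence

$$\|g\|_{\mathcal L}\le|g(0)|+\int_{|e|=1}\int_{|u|\le\sqrt d}|g_e'(u)|\,du\,de .$$

By Cauchy–Schwarz and Plancherel, the double integral is at most $C(\int|\xi|^{d+1}|\hat g(\xi)|^2d\xi)^{1/2}$. Bounded overlap, and interpolation between Sobolev norms of integer order, bound this by $C\sqrt M\|z\|_2$. Also $|g(0)|\le C\|z\|_2$.

For a single bump, extend the inner integral to $\mathbb R$. The result is invariant under translation and dilation. It is finite because $\tau|\tau|^{d-1}\hat\Psi(\tau e)$ and its derivative are bounded in $L_2(\mathbb R)$, uniformly in $e$. This gives the bound $C\|z\|_1$. ■

### Proof of Theorem 13

*Entropy.* We show that $\mathrm{CO}(\mathcal H)$ has entropy at most $C\delta^{-2\xi}$ in every $L_2(\nu)$. For $\mathcal L$, Lemma 2 gives $\xi=d/(d+1)$. For $\mathcal O$, any $\xi\in(1/2,1)$ is allowed, as follows.

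A randomized quantile transform reduces to measures $\nu$ with uniform coordinate marginals. Up to a null set, an orthant is then a disjoint union of dyadic boxes, with at most one box of each shape $2^{-j_1}\times\dots\times2^{-j_d}$. Put $|j|=\sum_ij_i$. The indicator of the orthant lies in a fixed multiple of the closed convex hull of the functions $\pm(1+|j|)^{d+1}I_B$, where $B$ ranges over boxes of all shapes $j$.

Boxes of one shape are disjoint, and each has mass at most $2^{-|j|/d}$. These functions therefore have bounded norms, and at most $C\delta^{-2}\log^C(2/\delta)$ of them have norm above $\delta$. Lemma 2 applies with any $V>2$.

*Approximation.* Put $\rho=\min(1,s/d)$ for $\mathcal O$, and $\rho=2\tilde s/(d+1)$ for $\mathcal L$. Sort the wavelet coefficients of $F$ at level $j$ by decreasing magnitude. Group together those with ranks in $[2^l,2^{l+1})$, where $0\le l\le jd+C$. Their magnitudes are at most $Ca_{jl}$, with

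$$a_{jl}=2^{-j(s-d/p)-l/p}.$$

By Lemma 12, the group has $\mathcal H$-norm at most $Ca_{jl}w_{jl}$. Here $w_{jl}=2^l$ for $\mathcal O$, and $w_{jl}=\min(2^l,2^{(j+l)/2})$ for $\mathcal L$. In both cases $w_{jl}\le Ca_{jl}^{-1/\rho}$. Indeed, the exponents are piecewise linear in $l$, and the inequality holds at $l=0$, $j$ and $jd$.

Keep the $O(\log^2(1/\delta))$ groups with $a_{jl}\ge\delta$. The uniform error is $O(\delta\log(1/\delta))$, and the norm of the retained sum is $O(\delta^{1-1/\rho}\log^2(1/\delta))$. So for every $0<\rho'<\rho$ and small $\varepsilon$, there is a $g$ with

$$\|F-g\|_\infty\le\varepsilon,\qquad\|g\|_{\mathcal H}\le C\varepsilon^{1-1/\rho'}.$$

*Estimation.* Define $\varepsilon$ by $m\varepsilon^2=\varepsilon^{-2\xi/\rho'}$. For large $m$, one of the values of $\beta$ exceeds $\|g\|_{\mathcal H}$ and satisfies $\beta^\xi\le C\sqrt m\,\varepsilon^{1+\xi}$. The corresponding output obeys $\hat A(f_t)\le\hat A(g)+C\beta^2/t$ (Zhang, 2003), and $\beta^2/t\le1/m$.

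Let $\bar f$ denote $f$ clipped to $[-1,1]$. Clipping preserves signs and does not increase the squared loss. Put $l_f=(Y-\bar f)^2-(Y-F)^2$ and $d_f=\|\bar f-F\|_{L_2(\mu)}$. Then $Pl_f=d_f^2$ and $Pl_f^2\le16d_f^2$. Write $P_m$ for the empirical measure.

For a uniformly bounded class with second moments at most $\delta^2$ and uniform entropy integral $J(\delta)$, van der Vaart and Wellner (2011, Theorem 2.1) prove that

$$\mathbf E\sup_l|(P_m-P)l|\le C\,\frac{J(\delta)}{\sqrt m}\Big(1+\frac{J(\delta)}{\delta^2\sqrt m}\Big).$$

For the functions $l_f$ with $f\in\beta\mathrm{CO}(\mathcal H)$, we have $J(\delta)\le C\beta^\xi\delta^{1-\xi}$. If $\delta\ge\varepsilon$, the expected supremum over $d_f\le\delta$ is therefore at most $C\varepsilon^{1+\xi}\delta^{1-\xi}$. Summation over dyadic $\delta$ shows that

$$Z_1=\sup_f\frac{|(P_m-P)l_f|}{\max(d_f,\varepsilon)}$$

has expectation at most $C\varepsilon$. The variable $Z_0=|\hat A(g)-\hat A(F)|+C/m$ has expectation at most $\varepsilon^2+C\varepsilon/\sqrt m+C/m\le C\varepsilon^2$. For $f=f_t$ we have $d_f^2\le Z_0+Z_1\max(d_f,\varepsilon)$, and hence $\mathbf Ed_f\le C\varepsilon$.

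By (1), the expected excess error of this candidate is at most $C\varepsilon=Cm^{-r(d\rho'/(2\xi))}$. Validation among $O(\log m)$ candidates adds $O(\sqrt{\log\log m/m})$. Letting $\rho'\uparrow\rho$, and $\xi\downarrow1/2$ for $\mathcal O$, completes the proof. ■
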